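\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\td}{\tau_{\mathrm{d}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Noise Limits of Average-Torque Estimation for Revolute Manipulators under White Position Noise and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a smooth time average of the external torque on one joint can be estimated from the commanded torque and from positions measured in white noise of known level $\delta\to0$. The joints are revolute, the model is known, friction is viscous, and the motion and torques have bounded eighth moments. Given the configuration, the root-mean-square acceleration in each direction is at most $\alpha$. We call an observer additive if the commanded torque enters only through a fixed linear filter, as in the momentum observers that avoid the inverse inertia matrix. Over all causal controllers, the least worst-case mean absolute error of an additive observer is
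\[
\frac{\sqrt{11}-1}{(15-3\sqrt{11})^{3/5}}\;\rho\,\alpha^{6/5}\delta^{4/5}+O(\delta^{9/10}),
\]
where $\rho$ is half the largest nuclear norm of the derivative of the inertia matrix along the joint. An explicit observer attains this value without the inverse inertia matrix or a velocity measurement. If the disturbance may also react to past noise, no observer of any kind has a smaller leading term. If it may not and $\rho>0$, the optimal order is $\delta^{8/9}$, attained by a correction that does use the inverse inertia matrix. For $\rho=0$ the optimal order is $\delta$.
\end{abstract}

\noindent\textbf{Keywords:} disturbance estimation, Euler--Lagrange system, momentum observer, measurement noise, minimax estimation, quadratic functional, feedback.

\section{Introduction}

A robot without force sensors has to infer contacts from its own motion, so the accuracy of that inference decides which contacts it can notice \cite{haddadin}. The common tools include sliding mode observers \cite{edwards,capisani} and the generalized-momentum observer \cite{deluca}. The latter needs no inverse of the inertia matrix $M(q)$, but it needs the velocity. Zhang and Wollherr \cite{zw} avoid both the inverse and velocity feedback by writing the dynamics as a double integrator in $M(q)q$ and $M(q)\dot q$. The commanded torque and the differentiated position then appear only in a feedforward term, where they argue that the differentiation error is not amplified. This raises the question studied here: \emph{how much accuracy does this feedforward structure give up, and could the inverse inertia matrix recover it?}

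Limits of accuracy are known for the differentiation of one signal under bounded noise \cite{levant,seeber}. For momentum observers, a recent analysis treats the propagation of noise to first order \cite{kim}. However, the momentum balance contains a term that is quadratic in the velocity, and time averaging does not remove the effect of noise on that term. The closest results therefore come from statistics. Bickel and Ritov \cite{br}, Donoho and Nussbaum \cite{dn} and Fan \cite{fan} found the optimal rates for integrated squared derivatives. For a signal with two derivatives in white noise of level $\delta$, the optimal error for $\int\dot q^2$ has order $\delta^{8/9}$. These results take the signal to be independent of the noise. A controlled robot violates this, since its torque is computed from the same measurements.

The main contribution of this paper is the solution of the problem without that independence, including the leading constant. To our knowledge, neither the change of exponent nor the constant was known, even for the scalar functional $\int\dot q^2$. Table~\ref{tab} summarizes the results. The open-loop exponent is the classical one.

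\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Inputs that may depend on past noise & Additive observers & All observers\\
\midrule
Neither & order $\delta^{8/9}$ & order $\delta^{8/9}$\\
Commanded torque & $\sim c_*\rho\,\alpha^{6/5}\delta^{4/5}$ & order $\delta^{8/9}$\\
Commanded torque and disturbance & $\sim c_*\rho\,\alpha^{6/5}\delta^{4/5}$ & $\sim c_*\rho\,\alpha^{6/5}\delta^{4/5}$\\
\bottomrule
\end{tabular}
\caption{Minimax mean absolute error as $\delta\to0$ under Assumptions~\ref{as1} and~\ref{as2}, for a joint with $\rho>0$. Here $c_*=0.8767\ldots$ For $\rho=0$ every entry has order $\delta$.}
\label{tab}
\end{table}

Our lower bound uses two closed loops whose measurements have exactly the same law but whose velocities have different second moments. It draws on the all-pass freedom of stochastic realization theory \cite{anderson}, and it is related to the study of stealthy attacks on Kalman filters \cite{bai}. The matching upper bound is a completion of squares of the kind used in linear-quadratic control \cite{willems}.

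Sec.~\ref{sec:main} formulates the problem and proves the results. Sec.~\ref{sec:ex} evaluates them for a two-link arm, and Sec.~\ref{sec:con} concludes.

\section{Main Results}\label{sec:main}

We first reduce the estimation error to a quadratic form in the errors of a linear filter. We then design the observer and prove that it is optimal. Finally, we treat disturbances that do not depend on the noise.

\subsection{Problem Formulation}

On the interval $[0,1]$, consider the $n$-joint manipulator and the measurement
\begin{equation}\label{eq:sys}
M(q)\ddot q+N(q,\dot q)+G(q)+F\dot q=\tau+\td,\qquad \dd Y=q\dd t+\delta\dd W,\quad Y(0)=0.
\end{equation}
Here $N=\dot M\dot q-\frac12\nabla_q(\dot q^\top M\dot q)$, $\tau$ is the commanded torque, $\td$ is the external torque, and $W$ is a standard Brownian motion in $\mathbb R^n$.

\begin{assumption}\label{as1}
The functions $M$ and $G$ are smooth and $2\pi$-periodic in each coordinate, $M$ is symmetric positive definite, and $F$ is a constant matrix. The model and $\delta$ are known.
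\end{assumption}

A \emph{scenario} consists of a filtration $(\mathcal F_t)$, an $(\mathcal F_t)$-Brownian motion $W$, and progressively measurable processes $q,\tau,\td$ that satisfy \eqref{eq:sys} and the following assumption. We take $\dot q$ to be absolutely continuous and $\tau$ to be right-continuous with left limits.

\begin{assumption}\label{as2}
For known constants $\alpha,\beta>0$ and every $t$, the following hold.

(a). $\E[\ddot q(t)\ddot q(t)^\top\mid q(t)]\preceq\alpha^2I$.

(b). The $L^8$ norms of $q(t),\dot q(t),\ddot q(t),\tau(t),\td(t)$ are at most $\beta$.

\noindent The constant $\beta$ is fixed and sufficiently large in terms of $\alpha$ and the model.
\end{assumption}

\begin{remark}
Assumption~\ref{as2} is a moment version of the hard bounds used in \cite{zw}. It allows Gaussian accelerations, which arise from linear feedback of Gaussian noise. Hard bounds are treated in Corollary~\ref{cor}. Only the lower bounds need $\beta$ to be large.
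\end{remark}

A scenario is \emph{exogenous} if the whole path of $\td$ is $\mathcal F_0$-measurable, and hence independent of $W$. The torque $\tau$ may still come from any causal controller. The scenario is \emph{open-loop} if the path of $\tau$ is $\mathcal F_0$-measurable as well.

Fix a joint $i$, with coordinate vector $\mathbf e_i$. Fix a smooth window $\varphi\ge0$ with $\int\varphi=1$ and support in $[t_0,1-t_0]$, where $t_0>0$. The quantity to be estimated is
\[
J=\int_0^1\varphi(t)\,\tau_{\mathrm d,i}(t)\dd t .
\]
An \emph{observer} is a measurable function $\hat J$ of the paths of $Y$ and $\tau$, and its \emph{risk} in a scenario is $\E|\hat J-J|$. It is \emph{additive} if
\begin{equation}\label{eq:add}
\hat J=\Psi(Y)-\int_0^1\psi^\top\tau\dd t
\end{equation}
for a measurable $\Psi$ and a deterministic integrable $\psi$, both of which may depend on $\delta$. A momentum observer with constant gains has this form, whatever velocity estimate is computed from $Y$ and whatever linear filter follows it. So does the linear filter to which the observer of \cite{zw} reduces in ideal sliding.

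The results involve the quantities
\begin{gather*}
S(q)=\frac12\frac{\partial M}{\partial q_i}(q),\qquad \rho=\max_q\tr|S(q)|,\\
z=\sqrt{11}-1,\qquad \kappa=z^2-z+2=15-3\sqrt{11},\qquad c_*=z\kappa^{-3/5},
\end{gather*}
where $|S|=(S^2)^{1/2}$. Note that $z^2+2z=10$, and that $\rho=0$ exactly when $M$ does not depend on $q_i$.

For a random variable, $O(r)$ means that its $L^1$ norm is at most $Cr$. A process has \emph{size} $r$ if its $L^8$ norm is at most $Cr$ on $[t_0,1]$. Constants depend only on the model, $\varphi$, $\alpha$ and $\beta$. Products are estimated by H\"older's inequality, and $\delta$ is always sufficiently small.

\subsection{System Transformation}

The $i$-th row of \eqref{eq:sys} is the momentum balance
\[
\frac{\mathrm d}{\mathrm dt}(M\dot q)_i=\tau_i+\tau_{\mathrm d,i}-G_i-(F\dot q)_i+\dot q^\top S\dot q .
\]
Multiplying by $\varphi$ and integrating by parts gives $J=\Phi(q)-\int\varphi\tau_i\dd t$, where
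\[
\Phi(q)=\int\ell(t,q,\dot q)\dd t,\qquad
\ell(t,q,v)=-\dot\varphi\,(M(q)v)_i+\varphi\left[G_i(q)+(Fv)_i-v^\top S(q)v\right].
\]

For a time constant $h$ with $\delta^{2/3}\le h\le t_0$, let $p$ be the output of the second-order Butterworth filter
\begin{equation}\label{eq:fil}
h^2\dd\dot p=2\dd\nu,\qquad \dd\nu=\dd Y-(p+h\dot p)\dd t,\quad \nu(0)=0 .
\end{equation}
Our observers start from $p(0)=\dot p(0)=0$. The two lemmas below allow any $\mathcal F_0$-measurable initial state with $L^8$ norm at most $\beta$. The filter lags by about $h$, so we shift the window and define the plug-in observer
\begin{equation}\label{eq:J0}
\hat J_0=\int\ell(t-h,p,\dot p)\dd t-\int\varphi\tau_i\dd t .
\end{equation}

Put
\[
\sigma=\delta h^{-3/2}\le1,\qquad \mu=h+\sigma,\qquad \varepsilon=h^{1/2}\mu^2 .
\]
Then $\delta\le\varepsilon$ and $h^3\le h^2\mu\le h\mu^2\le\varepsilon$. Define
\begin{equation}\label{eq:xy}
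x=\frac{q-p}{h}-\dot p,\qquad y=\dot q-\frac{q-p}{h},\qquad A=h\ddot q .
\end{equation}
We have $\dot q-\dot p=x+y$ and $\dd\nu=hx\dd t+\delta\dd W$. The error dynamics are
\begin{equation}\label{eq:err}
h\dd x=(y-x)\dd t-\frac{2\delta}{h}\dd W,\qquad h\dd y=(A-x-y)\dd t .
\end{equation}
Their transition matrix has norm $e^{-t/h}$. By variation of constants, the $L^8$ norms of $x(t)$ and $y(t)$ are at most $C(h^{-1}e^{-t/h}+h+\sigma)$. Thus $x$ and $y$ have size $\mu$.

We use the following rule repeatedly, entry by entry. Let $\Gamma$ be adapted and absolutely continuous, and let it vanish on $[0,t_0]$ and at $1$. Suppose that $\eta\dd U=f\dd t+g^\top\dd W$ for a constant $\eta>0$. Integrating $\mathrm d(\Gamma U)$ and applying the It\^o isometry gives
\begin{equation}\label{eq:rule}
\E\Big|\int\Gamma f\dd t\Big|\le\eta\int\E|\dot\Gamma U|\dd t+\Big(\int\E\|\Gamma g\|^2\dd t\Big)^{1/2}.
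\end{equation}

A \emph{weight} is a symmetric matrix process $Q$ with entries of this kind, such that $\|Q\|\le C$ and $\dot Q$ has size $1$. Given a weight, write
\[
\ip fg=\int f^\top Qg\dd t,\quad X=\ip xx,\quad Z=\ip xy,\quad V=\ip yy,\quad T=\sigma^2\!\int\tr Q\dd t .
\]
Unless stated otherwise, the weight is $B(t)=\varphi(t-h)S(q(t-h))$.

\begin{lemma}\label{lm1}
For every weight,
\[
X=Z+2T+O(\varepsilon),\qquad \ip Ax=3Z-V+2T+O(\varepsilon),\qquad \ip Ay=Z+V+O(\varepsilon).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:rule} with $\eta=h$ to the entries of $xx^\top$, $xy^\top$ and $yy^\top$, multiplied by those of $Q$. Each right-hand side is at most $C(h\mu^2+\mu\delta/h)\le C\varepsilon$. By \eqref{eq:err} and It\^o's formula, the three integrated drifts are
\[
2Z-2X+4T,\qquad V-2Z-X+\ip Ax,\qquad 2\ip Ay-2Z-2V .
\]
Each is therefore $O(\varepsilon)$, and the claims follow.
\end{proof}

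\begin{lemma}\label{lm2}
We have $\hat J_0-J=V-X+O(\varepsilon)$. If $\rho=0$, then $\hat J_0-J=O(\delta+h\mu^2)$.
\end{lemma}

\begin{proof}
Let $\bar q(t)=q(t-h)$ and $e=p-\bar q$, and set
\[
w(t)=\int_{t-h}^t\ddot q(s)\dd s,\qquad k(t)=\int_{t-h}^t(s-t+h)\,\ddot q(s)\dd s .
\]
By \eqref{eq:xy}, $e=hy-k$ has size $h\mu$ and $\dot e=w-(x+y)$ has size $\mu$. Expand $\ell(t-h,p,\dot p)$ about $(\bar q,\dot{\bar q})$. Since $\ell$ is quadratic in $v$, the increment equals $\ell_q^\top e+\ell_v^\top\dot e-\dot e^\top B\dot e$, up to a remainder bounded by
\[
C(1+\|\dot{\bar q}\|)^2\left(\|e\|^2+\|e\|\|\dot e\|+\|e\|\|\dot e\|^2\right)=O(h\mu^2).
\]
Integrating $\ell_v^\top\dot e$ by parts, we obtain
\begin{equation}\label{eq:tay}
\hat J_0-J=\int g^\top e\dd t+2\ip{\ddot{\bar q}}{e}-\ip{\dot e}{\dot e}+O(h\mu^2),
\end{equation}
where $g=\ell_q-\ell_{vt}-\ell_{vq}\dot{\bar q}$. This process is adapted, with $\|g\|\le C(1+\|\dot{\bar q}\|)^2$ and $\|\dot g\|\le C(1+\|\dot{\bar q}\|+\|\ddot{\bar q}\|)^3$.

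By \eqref{eq:err}, $h\dd(x-y)=(2y-A)\dd t-(2\delta/h)\dd W$. Rule \eqref{eq:rule} and Fubini's theorem give, respectively,
\[
\int g^\top hy\dd t=\frac{h^2}2\int g^\top\ddot q\dd t+O(h^2\mu+\delta),\qquad
\int g^\top k\dd t=\frac{h^2}2\int g^\top\ddot q\dd t+O(h^3).
\]
Hence $\int g^\top e\dd t=O(\delta+h\mu^2)$. This proves the claim for $\rho=0$, where $B=0$.

For the other terms of \eqref{eq:tay}, substitute $\ddot{\bar q}=\ddot q-\dot w$ and integrate $\ip{\dot w}{e}$ by parts. Up to $O(h^2\mu)$, they become
\[
2\ip{\ddot q}{e}+2\ip w{\dot e}-\ip{\dot e}{\dot e}
=2\ip Ay-\ip{x+y}{x+y}+\ip ww-2\ip{\ddot q}{k}.
\]
By Fubini's theorem again,
\[
\ip ww-2\ip{\ddot q}{k}
=2\iint_{s-h<r<s}\ddot q(s)^\top\Big(\int_s^{r+h}[B(t)-B(s)]\dd t\Big)\ddot q(r)\dd r\dd s=O(h^3).
\]
Finally, Lemma~\ref{lm1} gives $2\ip Ay-(X+2Z+V)=V-X+O(\varepsilon)$.
\end{proof}

Neither lemma uses Assumption~\ref{as2}(a).

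\subsection{Observer Design}

By Lemmas~\ref{lm1} and~\ref{lm2}, the plug-in error is $V-Z-2T+O(\varepsilon)$. We estimate $Z$ and $T$ from the data and use them to bound $V$ from both sides. Let $\hat B(t)=\varphi(t-h)S(p(t))$, and add the faster filter
\[
\eta\dd\tilde x=-\tilde x\dd t+h^{-1}\dd\nu,\qquad \tilde x(0)=0,\qquad \eta=h^{3/2}.
\]
The proposed observer is
\begin{equation}\label{eq:J1}
\hat J_1=\hat J_0+\frac{(2z-6)\hat Z+(6z-12)\hat T}{2z-1},\qquad
\hat Z=\frac1h\int\tilde x^\top\hat B\dd\nu,\quad \hat T=\sigma^2\!\int\tr\hat B\dd t .
\end{equation}
It is additive, has a finite-dimensional state, and does not contain $M^{-1}$. Integrals against $\mathrm d\nu$ are It\^o integrals. For right-continuous adapted integrands with left limits, they are functions of the paths that do not depend on the scenario \cite{karandikar}.

\begin{theorem}\label{th1}
Under Assumptions~\ref{as1} and~\ref{as2}, let $h=(\kappa\delta^2/\alpha^2)^{1/5}$. Then, in every scenario,
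\[
\E|\hat J_1-J|\le c_*\rho\,\alpha^{6/5}\delta^{4/5}+C\delta^{9/10}.
\]
\end{theorem}

\begin{proof}
The process $\hat B-B$ has size $h\mu$, so $\hat T=T+O(\varepsilon)$. Since $\eta\dd\tilde x=(x-\tilde x)\dd t+(\delta/h)\dd W$, the process $\tilde x$ has size $\mu+\delta h^{-1}\eta^{-1/2}\le2h^{-1/4}\mu$. It\^o's formula gives
\[
\eta\dd(\tilde xx^\top)=\Big[(x-\tilde x)x^\top+\frac\eta h\tilde x(y-x)^\top-2\sigma^2I\Big]\dd t
+\frac\delta h\dd W\,x^\top-\frac{2\eta\delta}{h^2}\,\tilde x\dd W^\top .
\]
By \eqref{eq:rule}, $\ip{\tilde x}{x}=X-2T+O(h^{1/4}\mu^2)$. The martingale part of $\hat Z$ is $O(\delta h^{-5/4}\mu)=O(h^{1/4}\mu^2)$, and its drift is $\ip{\tilde x}{x}+O(h^{3/4}\mu^3)$. Thus $\hat Z=Z+O(h^{1/4}\mu^2)$ by Lemma~\ref{lm1}. Using Lemma~\ref{lm2} and $z^2=10-2z$, we obtain
\begin{equation}\label{eq:Lam}
(2z-1)(\hat J_1-J)=\Lambda+O(h^{1/4}\mu^2),\qquad \Lambda=(2z-1)V-5Z-z^2T .
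\end{equation}

Now take any positive semidefinite weight. For a constant $\lambda$, put $D=A-(1-\lambda)x-y$. Lemma~\ref{lm1} gives
\begin{equation}\label{eq:sq}
0\le\ip DD=\ip AA-(2\lambda-1)V+(\lambda^2+2\lambda-5)Z+2(\lambda^2-1)T+O(\varepsilon).
\end{equation}
For $\lambda=z$, the coefficient of $Z$ is $5$, so
\[
\Lambda\le\ip AA+(z^2-2)T+O(\varepsilon).
\]
For $\lambda=0$, we use $0\le V\le(2z-1)V$ and obtain the same upper bound for $-\Lambda$.

Split $B=B_+-B_-$ into its positive and negative parts. Taking the positive part is the projection onto a convex cone, so it is Lipschitz in the Frobenius norm. Hence $B_+$ and $B_-$ are weights. Since $\Lambda$ is linear in the weight, its value for $B$ satisfies
\[
|\Lambda|\le h^2\!\int\ddot q^\top|B|\,\ddot q\dd t+(z^2-2)\sigma^2\!\int\tr|B|\dd t+O(\varepsilon).
\]
Replacing $|S(q(t-h))|$ by $|S(q(t))|$ in the first term costs $O(h^3)$. Assumption~\ref{as2}(a) and $\alpha^2h^2=\kappa\sigma^2$ then give
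\[
\E|\Lambda|\le(\kappa+z^2-2)\rho\sigma^2+C\varepsilon=(2z-1)z\rho\sigma^2+C\varepsilon .
\]
The claim follows from \eqref{eq:Lam}, since $\sigma^2=\kappa^{-3/5}\alpha^{6/5}\delta^{4/5}$ and $h^{1/4}\mu^2\le C\delta^{9/10}$.
\end{proof}

\subsection{Optimality of the Observer}

The proof above indicates the worst motions: those for which the square in \eqref{eq:sq} vanishes, with $\lambda=0$ or $\lambda=z$. We show that these two motions produce identically distributed measurements.

\begin{theorem}\label{th2}
Under Assumptions~\ref{as1} and~\ref{as2}, the following hold.

(a). Every observer has risk at least $c_*\rho\,\alpha^{6/5}\delta^{4/5}-C\delta$ in some scenario.

(b). Every additive observer has risk at least $c_*\rho\,\alpha^{6/5}\delta^{4/5}-C\delta$ in some exogenous scenario.
\end{theorem}

\begin{proof}
Put $\alpha_1=\alpha(1-\delta^{1/5})$ and $h=(\kappa\delta^2/\alpha_1^2)^{1/5}$. Then $\kappa\sigma^2=\alpha_1^2h^2$ and $\varepsilon\le Ch^{5/2}\le C\delta$. It suffices to prove the lower bound $z\rho\sigma^2-C\varepsilon$.

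\emph{Construction.} Choose $q_*\in[0,2\pi]^n$ with $\tr|S(q_*)|=\rho$. The index $j$ refers to an orthonormal eigenbasis of $S(q_*)$, with eigenvalues $\omega_j$. Let $\theta=\pm1$ be a fair sign, and set
\[
\lambda_j=\frac z2(1+\theta\operatorname{sgn}\omega_j)\in\{0,z\},\qquad \operatorname{sgn}0=1 .
\]
Given $\theta$, let all $x_j(0)$ and $y_j(0)$ be independent centered Gaussians, with variances $2\sigma^2$ and $2\lambda_j\sigma^2$. Independently, let $L\in\mathbb R^n$ have density $2^{-n}e^{-\|u\|_1}$. These variables generate $\mathcal F_0$. Define
\begin{equation}\label{eq:worst}
\begin{gathered}
h\dd x_j=(y_j-x_j)\dd t-\frac{2\delta}h\dd W_j,\qquad h\dot y_j=-\lambda_jx_j,\qquad \nu=h\int_0^tx\dd s+\delta W,\\
p(0)=q_*+hL,\qquad \dot p=2\nu/h^2,\qquad q=p+h\dot p+hx .
\end{gathered}
\end{equation}
The terms in $\mathrm dW$ cancel in both $\mathrm dq$ and $\mathrm d\dot q$, leaving
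\begin{equation}\label{eq:acc}
\dot q=\dot p+x+y,\qquad h\ddot q_j=(1-\lambda_j)x_j+y_j .
\end{equation}
With $Y$ defined by \eqref{eq:sys}, the relations \eqref{eq:fil} and \eqref{eq:xy} hold.

\emph{The measurement is independent of $\theta$.} Condition on $\theta$. The processes $(x_j,y_j,\nu_j)$ are centered Gaussian, and independent for different $j$. The matrix $\operatorname{diag}(2\sigma^2,2\lambda_j\sigma^2)$ solves the Lyapunov equation of \eqref{eq:worst}, so $(x_j,y_j)$ is stationary. Let $H_j$ be its drift matrix, and put $m(t)=\E[(x_j(t),y_j(t))^\top\nu_j(t)]$. By It\^o's formula,
\[
\dot m=H_jm+\big(h\E x_j^2-2\delta^2/h^2,\;h\E x_jy_j\big)^\top=H_jm .
\]
Since $m(0)=0$, we have $m\equiv0$. For $s\le t$, it follows that
\[
\E[(x_j(t),y_j(t))^\top\nu_j(s)]=e^{H_j(t-s)}m(s)=0,\qquad \E[\nu_j(t)\nu_j(s)]=\delta^2s .
\]
Thus $\nu/\delta$ is a standard Brownian motion for either value of $\theta$, and its path up to time $t$ is independent of $(x(t),y(t))$. Removing the conditioning, $(L,\nu)$ is independent of $\theta$. So is $(p,Y)$, which is a function of $(L,\nu)$.

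\emph{Assumption~\ref{as2} holds.} Averaging over $\lambda_j\in\{0,z\}$ in \eqref{eq:acc} gives
\[
\E[\ddot q\ddot q^\top]=\kappa\sigma^2h^{-2}I=\alpha_1^2I .
\]
The variable $p(t)+h\dot p(t)$ is independent of $(\theta,x(t),y(t))$ and contains $hL$ as an independent summand. Its density $\pi$ therefore satisfies $|\log\pi(u-hx)-\log\pi(u)|\le\|x\|_1$. For a unit vector $v$, Bayes' formula gives
\[
\E[(v^\top\ddot q)^2\mid q(t)]\le\frac{\E[(v^\top\ddot q)^2e^{\|x\|_1}]}{\E e^{-\|x\|_1}}\le(1+C\sigma)\alpha_1^2\le\alpha^2,
\]
because $\sigma\le C\delta^{2/5}$. Moreover, on all of $[0,1]$, the $L^{16}$ norms of $q-q_*$ and $\dot q$ are at most $Ch^{1/2}$, and that of $\ddot q$ is at most $C\alpha_1$. Let $\tau_*$ denote the left-hand side of the dynamics in \eqref{eq:sys} along $q$. Both $(\tau,\td)=(0,\tau_*)$ and $(\tau,\td)=(\tau_*,0)$ are then scenarios, and
\begin{equation}\label{eq:taus}
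\tau_*(t)=G(q_*)+M(q_*)\ddot q(t)+O(h^{1/2}).
\end{equation}

\emph{The functional depends on $\theta$.} Replacing $S(q(t-h))$ by $S(q_*)$ in $V-X$ costs $O(h^{1/2}\sigma^2)$. Given $\theta$, the covariances of $(x_j,y_j)$ are bounded by $C\sigma^2e^{-c|t-s|/h}$. Indeed, $hH_j$ is a fixed Hurwitz matrix if $\lambda_j=z$. If $\lambda_j=0$, then $y_j\equiv0$ and $x_j$ is an Ornstein--Uhlenbeck process. Hence $\int\varphi(t-h)(y_j^2-x_j^2)\dd t$ has conditional mean $(2\lambda_j-2)\sigma^2$ and conditional variance at most $Ch\sigma^4$. We obtain
\[
V-X=(z-2)\sigma^2\tr S(q_*)+\theta z\rho\sigma^2+O(\varepsilon).
\]
By Lemma~\ref{lm2}, there is an integrable function $R$ of the path of $p$ such that
\begin{equation}\label{eq:sep}
\Phi(q)=R-\theta z\rho\sigma^2+O(\varepsilon).
\end{equation}

(a). Take $(\tau,\td)=(0,\tau_*)$. Then $J=\Phi(q)$ and $\hat J$ is a function of $Y$. We may assume that $\hat J$ is integrable, since the risk is infinite otherwise. Independence and \eqref{eq:sep} give
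\[
\E|\hat J-J|\ge\E[\theta(\hat J-J)]\ge z\rho\sigma^2-C\varepsilon .
\]

(b). Put $\Delta=\varphi\mathbf e_i-\psi$. In every scenario, the error of \eqref{eq:add} is
\[
\Psi(Y)-\Phi(q)+\int\Delta^\top\tau\dd t .
\]
First keep the arm at rest at $q_*$, with $\tau=G(q_*)\pm f$ and $\td=\mp f$, where $f$ is deterministic and continuous and $\|f\|\le1$. The errors in these two scenarios differ by $2\int\Delta^\top f\dd t$. If $\|\Delta\|_{L^1}>z\rho\sigma^2$, one of them proves the claim for a suitable $f$.

Otherwise, take the motion \eqref{eq:worst} with $(\tau,\td)=(\tau_*,0)$. Since $\E[\theta\ddot q]=0$, \eqref{eq:taus} gives
\[
\Big|\E\Big[\theta\int\Delta^\top\tau\dd t\Big]\Big|\le Ch^{1/2}\sigma^2\le C\varepsilon .
\]
The argument of (a) now applies.
\end{proof}

\begin{remark}
In the last scenario there is no disturbance, so the whole estimate is spurious. Its torque comes from a causal controller. By \eqref{eq:xy} and \eqref{eq:acc}, $q$ solves a linear differential equation driven by the filter \eqref{eq:fil}, so $\tau_*(t)$ is a function of the initial data and of $Y$ on $[0,t]$. This controller has bandwidth of order $1/h$. The theorem concerns the worst controller, and a particular one may allow a smaller error.
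\end{remark}

The exponent is unchanged under hard bounds.

\begin{corollary}\label{cor}
Let $\rho>0$. Restrict the scenarios to those in which, almost surely, $\|\ddot q\|\le\alpha$ and $q,\dot q,\tau,\td$ are bounded by $\beta$. Then Theorem~\ref{th1} still holds. Both parts of Theorem~\ref{th2} hold with the lower bound $c\,\delta^{4/5}(\log(1/\delta))^{-3/5}$, for some $c>0$.
\end{corollary}

\begin{proof}
Only the lower bounds need proof. Repeat the construction with $\alpha_1^2=\alpha^2/(C_1\log(1/\delta))$. Then $\sigma^2$ has the stated order and $\varepsilon=o(\sigma^2)$. In part (b), the resting scenarios obey the hard bounds, so we may again assume $\|\Delta\|_{L^1}\le z\rho\sigma^2$. Since $\alpha_1\to0$, \eqref{eq:taus} shows that $\int\Delta^\top\tau\dd t$ is constant up to $o(\sigma^2)$ in $L^1$. In both parts, the error is therefore $R'+\theta z\rho\sigma^2+o(\sigma^2)$, with $R'$ independent of $\theta$. Its modulus exceeds $z\rho\sigma^2/2$ with probability at least $1/2-o(1)$.

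Given $\theta$, the process $\ddot q/\alpha_1$ is a fixed continuous stationary Gaussian process in the time $t/h$. Its supremum over a unit interval has Gaussian tails, by the Borell--TIS inequality \cite{adler}. For large $C_1$, a union bound over $\lceil1/h\rceil$ intervals gives $\sup_t\|\ddot q\|<\alpha$ with probability $1-o(1)$.

Now modify the motion. Keep $q\equiv q_*$ if $\|q(0)-q_*\|+\|\dot q(0)\|>1$. Otherwise, set $\ddot q=0$ from the first time at which $\|\ddot q\|\ge\alpha$. Recompute $\tau_*$ from \eqref{eq:sys}. The new scenario obeys the hard bounds and agrees with the old one with probability $1-o(1)$, which proves the claim.
\end{proof}

\subsection{Estimation of Exogenous Disturbances}

For an exogenous disturbance, the troublesome correlation between acceleration and noise comes from the known torque $\tau$. It can be measured and subtracted. Define $b$ and $\tilde b$ by
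\[
M(p)\,b=\tau,\qquad h\dot{\tilde b}=b-\tilde b,\quad \tilde b(0)=0,
\]
and set
\begin{equation}\label{eq:J2}
\hat J_2=\hat J_0+\hat T-\frac12\int(5\tilde b-3b)^\top\hat B\dd\nu .
\end{equation}
This observer solves a linear system with the inertia matrix, and its last term is not of the additive form.

\begin{theorem}\label{th3}
Under Assumptions~\ref{as1} and~\ref{as2}, the following hold for some $c,C>0$.

(a). With $h=\delta^{4/9}$, the risk of $\hat J_2$ is at most $C\delta^{8/9}$ in every exogenous scenario. In open-loop scenarios, the same holds for the additive observer $\hat J_0+\hat T$.

(b). If $\rho=0$ and $h=\delta^{1/2}$, the risk of $\hat J_0$ is at most $C\delta$ in every scenario.

(c). Every observer has, in some open-loop scenario, risk at least $c\,\delta^{8/9}$ if $\rho>0$, and at least $c\,\delta$ if $\rho=0$.
\end{theorem}

\begin{proof}
(a). Here $\varepsilon$ and $h^2$ both have order $\delta^{8/9}$. Lemmas~\ref{lm1} and~\ref{lm2} give
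\begin{equation}\label{eq:cross}
\hat J_0+\hat T-J=\frac h2\ip{\ddot q}{y-x}+O(\varepsilon).
\end{equation}

Let $f$ be a scalar $\mathcal F_0$-measurable process of size $1$. Solve
\[
h\dot\gamma_1=\gamma_1+\gamma_2-f,\qquad h\dot\gamma_2=\gamma_2-\gamma_1+f,\qquad \gamma_1(1)=\gamma_2(1)=0 .
\]
This system is stable in backward time, so $\gamma_1$ and $\gamma_2$ have size $1$. They are adapted, because they are $\mathcal F_0$-measurable. By \eqref{eq:err},
\[
h\dd(\gamma_1x+\gamma_2y)=[f(y-x)+\gamma_2A]\dd t-\frac{2\delta}h\gamma_1\dd W .
\]
Let $\Gamma$ be a vector process as in \eqref{eq:rule}, with $\Gamma$ bounded in $L^4$ and $\dot\Gamma$ bounded in $L^{8/3}$. The rule gives
\begin{equation}\label{eq:exo}
h\int f\,\Gamma^\top(y-x)\dd t=O(h^2+\delta).
\end{equation}
By \eqref{eq:sys},
\[
B\ddot q=BM(q)^{-1}\tau+\sum_l\tau_{\mathrm d,l}\,BM(q)^{-1}\mathbf e_l-BM(q)^{-1}(N+G+F\dot q).
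\]
Every term except the first is covered by \eqref{eq:exo}, with $f=\tau_{\mathrm d,l}$ or $f=1$. In an open-loop scenario the first is covered too, with $f=\tau_l$. This proves the claim about $\hat J_0+\hat T$.

In a general exogenous scenario, $q-p$ has size $h$. The right-hand side of \eqref{eq:cross} thus equals $\frac h2\ip b{y-x}+O(\delta^{8/9})$. From \eqref{eq:err},
\[
h\dd(2x+y)=(y-3x+A)\dd t-\frac{4\delta}h\dd W .
\]
Applying \eqref{eq:rule} to $\tilde b(2x+y)^\top$ with the weight $B$ gives
\[
\ip b{2x+y}-5\ip{\tilde b}x+\ip{\tilde b}A=O(h\mu+\delta/h).
\]
Hence $h\ip b{y-x}=\ip{5\tilde b-3b}{hx}+O(h^2+\delta)$. Replacing $B$ by $\hat B$ costs $O(h^2\mu^2)$, and then replacing $hx\dd t$ by $\mathrm d\nu$ costs $O(\delta)$. The result is the integral in \eqref{eq:J2}.

(b). This is Lemma~\ref{lm2}, since $h\mu^2\le C\delta$.

(c). We use deterministic motions with $\tau=0$, so that $J=\Phi(q)$. Recall that if two laws of $Y$ are at total variation distance at most $1/2$, then for any numbers $j_0,j_1$,
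\begin{equation}\label{eq:two}
\E_0|\hat J-j_0|+\E_1|\hat J-j_1|\ge|j_1-j_0|/2 .
\end{equation}

For $\rho>0$ we use the classical hypercube argument \cite{br,fan}. Choose $q_*\in[0,2\pi]^n$ and a unit vector $v$ with $v^\top S(q_*)v\ne0$. Let $\chi\ne0$ be smooth and supported in $(0,1)$, with $\int\chi=0$, $\int\chi^2\le1$ and $|\chi''|\le\alpha$. Put $K=\lceil\delta^{-4/9}\rceil$ and $h=1/K$. Compare $q\equiv q_*$ with the motions
\[
q(t)=q_*+h^2v\sum_{l=0}^{K-1}\theta_l\,\chi(t/h-l),\qquad \theta_l=\pm1 .
\]
Expand $\Phi$ about $q_*$. After integration by parts, the linear term is the integral of $q-q_*$ against a fixed smooth function. It is $O(h^3)$ because $\int\chi=0$. Uniformly in the signs,
\[
\Phi(q)-\Phi(q_*)=-h^2\,v^\top S(q_*)v\int(\chi')^2+O(h^3).
\]
For independent fair signs, the likelihood ratio of the mixture with respect to $q\equiv q_*$ has second moment
\[
\cosh^K\!\Big(h^5\delta^{-2}\!\int\chi^2\Big)\le\exp\big(h^9\delta^{-4}/2\big)<2 .
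\]
The total variation distance is therefore at most $1/2$, and \eqref{eq:two} gives the claim.

For $\rho=0$, compare $q\equiv0$ with $q=\delta\chi(t)\mathbf e_i$, where $\chi$ is smooth and $\int\chi^2\le1$. Pinsker's inequality bounds the total variation distance by $1/2$. The two values of $J$ differ by
\[
\delta\int\chi\left[M_{ii}(0)\ddot\varphi-F_{ii}\dot\varphi+\partial_iG_i(0)\varphi\right]\dd t+O(\delta^2).
\]
The bracket is not identically zero, since a nonzero function of compact support cannot solve this linear differential equation. Choose $\chi$ so that the integral is nonzero, and apply \eqref{eq:two}.
\end{proof}

\begin{remark}
Identity \eqref{eq:cross} holds for every admissible $h$. For an arm at rest at $q_*$, it shows that the plug-in observer has the offset $-\delta^2h^{-3}\tr S(q_*)+O(\varepsilon)$. Thus the feedforward term rectifies differentiation noise. The term $\hat T$ removes this offset, which is enough in open loop. In closed loop with $\rho>0$, Theorem~\ref{th2}(b) shows that no processing of $Y$ alone restores the order $\delta^{8/9}$. That obstruction concerns the structure \eqref{eq:add}; it is not a lower bound on computational cost.
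\end{remark}

\section{Example}\label{sec:ex}

We evaluate the results analytically for the planar two-link arm, whose inertia matrix is
\[
M(q)=\begin{bmatrix}m_1+2m_3\cos q_2&m_2+m_3\cos q_2\\ m_2+m_3\cos q_2&m_2\end{bmatrix},\qquad m_3>0 .
\]
For the shoulder, $\rho=0$. The plug-in observer then has the optimal order $\delta$ in all scenarios. For the elbow,
\[
S(q)=-\frac{m_3\sin q_2}2\begin{bmatrix}2&1\\1&0\end{bmatrix}.
\]
The constant matrix has eigenvalues $1\pm\sqrt2$, so $\rho=\sqrt2\,m_3$. The least worst-case error of an additive observer is therefore asymptotic to $\sqrt2\,c_*m_3\alpha^{6/5}\delta^{4/5}$, where $\sqrt2\,c_*\approx1.24$. It is attained by
\[
h\approx1.38\,(\delta/\alpha)^{2/5},\qquad \hat J_1\approx\hat J_0-0.376\,\hat Z+0.523\,\hat T .
\]
This tuning is the same for every arm and every joint. For exogenous disturbances, \eqref{eq:J2} improves the order at the elbow to $\delta^{8/9}$. These statements are asymptotic, and the remainder constants depend on the window. At a given noise level, the lower-order terms may dominate for a short window.

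\section{Conclusion}\label{sec:con}

Under Assumptions~\ref{as1} and~\ref{as2}, we found the leading worst-case error of the best observer that uses the commanded torque only as a linear feedforward, and gave an observer that attains it without the inverse inertia matrix. This structure has the optimal order in open loop, and for a joint on which the inertia does not depend. For every other joint, it has the optimal leading constant if the disturbance may react to the noise. For such a joint under feedback with an exogenous disturbance, it loses a factor of order $\delta^{-4/45}$, which one correction term containing $M^{-1}\tau$ recovers. Under hard acceleration bounds, our upper and lower bounds with exponent $4/5$ differ by a factor $(\log(1/\delta))^{3/5}$, and we have not closed that gap. Sampled measurements, model errors and dry friction are not covered.

\begin{thebibliography}{99}

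\bibitem{haddadin} S. Haddadin, A. De Luca and A. Albu-Sch\"affer. Robot collisions: A survey on detection, isolation, and identification. \emph{IEEE Trans. Robotics}, 33(6), 2017.

\bibitem{edwards} C. Edwards, S. K. Spurgeon and R. J. Patton. Sliding mode observers for fault detection and isolation. \emph{Automatica}, 36(4), 2000.

\bibitem{capisani} L. M. Capisani, A. Ferrara, A. Ferreira de Loza and L. M. Fridman. Manipulator fault diagnosis via higher order sliding-mode observers. \emph{IEEE Trans. Industrial Electronics}, 59(10), 2012.

\bibitem{deluca} A. De Luca and R. Mattone. Actuator failure detection and isolation using generalized momenta. In \emph{IEEE Int. Conf. Robotics and Automation}, 2003.

\bibitem{zw} Z. Zhang and D. Wollherr. Disturbance estimation for high-degree-of-freedom Euler-Lagrangian systems using sliding mode observer without matching conditions. arXiv:2303.04008, 2023.

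\bibitem{levant} A. Levant. Robust exact differentiation via sliding mode technique. \emph{Automatica}, 34(3), 1998.

\bibitem{seeber} R. Seeber and H. Haimovich. Optimal robust exact differentiation via linear adaptive techniques. \emph{Automatica}, 148, 2023.

\bibitem{kim} J. Kim, J. Kim and S. Park. Hold before you step: The information requirement of in-place push recovery on force-sensorless humanoids. arXiv:2611.38538, 2026.

\bibitem{br} P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: Sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50, 1988.

\bibitem{dn} D. L. Donoho and M. Nussbaum. Minimax quadratic estimation of a quadratic functional. \emph{J. Complexity}, 6(3), 1990.

\bibitem{fan} J. Fan. On the estimation of quadratic functionals. \emph{Ann. Statist.}, 19(3):1273--1294, 1991.

\bibitem{anderson} B. D. O. Anderson. The inverse problem of stationary covariance generation. \emph{J. Statistical Physics}, 1, 1969.

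\bibitem{bai} C.-Z. Bai, F. Pasqualetti and V. Gupta. Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs. \emph{Automatica}, 82, 2017.

\bibitem{willems} J. C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. \emph{IEEE Trans. Automatic Control}, 16(6), 1971.

\bibitem{karandikar} R. L. Karandikar. On pathwise stochastic integration. \emph{Stochastic Process. Appl.}, 57(1), 1995.

\bibitem{adler} R. J. Adler and J. E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007, Theorem 2.1.1.

\end{thebibliography}

\end{document}
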